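# On convex regression estimators that correct gross errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex function closest in $L^1$ to an arbitrary estimator of a convex regression function, in any dimension. We prove that it inherits the whole distribution of the error of that estimator, up to constants, and therefore its rate of convergence in every $L^p$, $0<p\le\infty$. If the estimator is exact outside a set of measure $\eta$, and arbitrary on that set, the convex fit is exact outside a set of measure $6.81\,\eta$, whatever the dimension. The best constant is found for every convex domain. The same bound holds, up to vanishing remainders, for the convex least absolute deviations estimator when a fraction of the responses is chosen by an adversary.

## 1. Introduction

Consider the regression model
$$Y_i=f(X_i)+e_i,\qquad i=1,\dots,n,$$
where the $X_i$ lie in a convex body $Q\subset\mathbb R^d$ and $f$ is known to be convex, as happens with cost functions or, after a change of sign, production functions.

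Aguilera, Forzani and Morin (2010) treat estimation and convexity separately. They take any estimator $f_n$, replace it by the convex envelope of its values on a grid, and show that the uniform error grows only by a term proportional to the mesh. Nothing has to be known about how $f_n$ was obtained.

The uniform error, however, is decided by the worst point. An estimator is often accurate on most of $Q$ and poor on a small part: near the boundary, along a crease of $f$, or where responses were misrecorded. Convexification can spread such a defect everywhere.

For example, let $f=0$, and let $f_n$ equal $-K$ on a tiny ball and $0$ elsewhere. The convex envelope of $f_n$ is negative on the whole interior of $Q$. The least squares projection of $f_n$ on the convex functions has negative mean, so it also vanishes only on a null set. In both cases the error at almost every point grows in proportion to $K$.

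Is there a convexification that keeps most of the accurate part accurate, without being told where that part is or how accurate it is? We show that minimizing the absolute deviation does this.

More precisely, let $\mu$ be the uniform probability on $Q$, and let $h$ be any convex function minimizing $\int|h-f_n|\,d\mu$. Then, for every convex $f$,
$$\mu\{|h-f|>8dt\}\le 14\,\mu\{|f_n-f|>t\}\qquad\text{for all }t\ge0. \tag{1}$$
At $t=0$ we obtain the sharp inequality
$$\mu\{h\ne f\}\le\frac1{\beta_d}\,\mu\{f_n\ne f\},\qquad\text{where}\quad \left(\beta_d+\tfrac12\right)^{1+1/d}-\beta_d^{\,1+1/d}=\tfrac12. \tag{2}$$
The constant $1/\beta_d$ equals $4$ for $d=1$ and is always less than $6.81$. With the latter constant, (2) holds for every log-concave $\mu$. The factor $d$ in (1) is needed by every method that satisfies an inequality like (2).

Section 2 reviews related work. In Section 3 we define the estimator and reduce its study to the sets on which it is affine. Section 4 proves (1) and (2), and Section 5 carries them over to the linear program that fits the observations themselves. The examples of Section 6 show that the results are sharp.

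## 2. The convexification step: review of the literature

For monotone functions, rearranging an estimator reduces its error in every $L^p$ with $p\ge1$ (Chernozhukov, Fernández-Val and Galichon, 2009). For convex functions of one variable, Birke and Dette (2007) monotonize an estimate of the derivative. In several variables, the general treatment of Chen et al. (2021, Theorem 2) uses the convex envelope and, like that of Aguilera et al., concerns the uniform norm. Projecting a smoother does not increase its error in the Hilbert norm used to project (Mammen et al., 2001). By the example above, neither the envelope nor the least squares projection satisfies (1) with any constants.

Convex regression with absolute or quantile loss was considered by Wang et al. (2014), Luo and Lim (2016) and Blanchet et al. (2019). The available theory concerns consistency and rates under random errors. We know of no bound on the region that arbitrary gross errors can spoil.

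Such bounds are classical for linear models. He et al. (1990) and Ellis and Morgenthaler (1992) express, in terms of the design, the fraction of bad responses that least absolute deviations can withstand. For a straight line and a uniform design it is $1/4$. Candès and Tao (2005) prove exact recovery for Gaussian designs, and Dwork, McSherry and Talwar (2007) find the threshold, about $0.239$. Brown and Lucier (1994) show that best $L^1$ polynomial approximations are nearly best in $L^p$ for $p<1$. These results concern finite-dimensional linear spaces. The convex functions form an infinite-dimensional cone, and two of them may differ on an arbitrarily small set. Complete recovery is therefore impossible, and (2) takes its place.

Our proof borrows several ideas. Rochet and Choné (1998) observed that optimality conditions under a convexity constraint hold separately on each set where the solution is affine. Caravenna and Daneri (2010) disintegrated Lebesgue measure on these sets and proved absolute continuity of the conditional measures. We need the conditional measures to satisfy the Brunn–Minkowski inequality, as in the localization method of Lovász and Simonovits (1993). We prove this by a discrete version of the generalized geodesics of Ambrosio, Gigli and Savaré (2005), using the partitions of Aurenhammer, Hoffmann and Aronov (1998). The step that produces error correction, with its exact constant, is Lemma 6.

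## 3. A convex estimator and its faces

For $1\le N<\infty$ and $0<\lambda<1$, put $M_\lambda(a,b)=((1-\lambda)a^{1/N}+\lambda b^{1/N})^N$. For $N=\infty$, put $M_\lambda(a,b)=a^{1-\lambda}b^\lambda$. Let $\mathcal P_N$ be the class of probability measures $m$ on Euclidean spaces such that
$$m\big((1-\lambda)A+\lambda B\big)\ge M_\lambda\big(m(A),m(B)\big) \tag{3}$$
for all $\lambda$ and all compact sets $A,B$ of positive measure.

The uniform law on a convex body in $\mathbb R^d$ belongs to $\mathcal P_d$, and every law with a log-concave density belongs to $\mathcal P_\infty$. The class $\mathcal P_N$ is contained in $\mathcal P_\infty$, and it is preserved by affine maps and by conditioning on convex sets. By Borell (1974), every $m\in\mathcal P_\infty$ has finite moments and convex support. It also has a density on the affine hull of its support, positive and continuous on the relative interior $\Omega_m$ of the support. Point masses are allowed.

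It is useful to let the function to be convexified be random. We consider a pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$ satisfying:

**H-1.** The law $\mu$ of $X$ has a density and belongs to $\mathcal P_N$, and $\mathbb E|Y|<\infty$.

Let $\mathscr C$ be the set of finite convex functions on $\Omega=\Omega_\mu$. A *convex fit* of $(X,Y)$ is a minimizer $h\in\mathscr C$ of $\mathbb E|h(X)-Y|$. It need not be unique, and our results hold for every choice. A *sign* is a random variable with values $\pm1$, possibly defined on an enlarged probability space.

**Lemma 1.** *A convex fit exists. An integrable $h\in\mathscr C$ is a convex fit if and only if there is a sign $S$ with*
$$S\,(h(X)-Y)\ge0,\qquad \mathbb E[S\,h(X)]=0,\qquad \mathbb E[S\,\psi(X)]\ge0 \tag{4}$$
*for all integrable $\psi\in\mathscr C$. The same $S$ then serves for every convex fit.*

*Proof.* A sequence of convex functions bounded in $L^1(\mu)$ is locally bounded on $\Omega$, so it has a locally uniformly convergent subsequence. Existence follows from Fatou's lemma.

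If $h$ is a convex fit, the Hahn–Banach theorem gives $s=s(X,Y)\in[-1,1]$ such that $s\,(h(X)-Y)=|h(X)-Y|$ and $\mathbb E[s\,(\psi-h)(X)]\ge0$ for all integrable $\psi\in\mathscr C$. Taking $\psi=0$ and $\psi=2h$ gives $\mathbb E[s\,h(X)]=0$. Now choose $S$ with $\mathbb E[S\mid X,Y]=s$.

Conversely, (4) gives
$$\mathbb E|\psi(X)-Y|\ge\mathbb E[S(\psi(X)-Y)]\ge-\mathbb E[SY]=\mathbb E|h(X)-Y|.$$
Equality holds exactly when $\psi$ satisfies the first two conditions in (4). ∎

**Procedure 2.** Given the observations:

*Step 1.* (Estimation) Construct any integrable estimator $f_n$ of $f$ on $Q$.

*Step 2.* (Convexification) With the data held fixed, let $f_n^c$ be a convex fit of $(X,f_n(X))$, where $X$ is uniform on $Q$.

Step 2 has no tuning parameter. To analyze it we condition on the gradient of the fit.

Given $h\in\mathscr C$, let $\nu$ be the law of $\nabla h(X)$, and let $\mu_\xi$ be the conditional law of $X$ given $\nabla h(X)=\xi$. Put
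$$h^*(\xi)=\sup_{x\in\Omega}\,(\xi\cdot x-h(x)),\qquad \ell_\xi(x)=\xi\cdot x-h^*(\xi).$$
Then $\ell_\xi\le h$, with equality at $x$ exactly when $\xi$ is a subgradient at $x$. Thus $\mu_\xi$ is carried by the *face* $\{h=\ell_\xi\}$, a convex set on which $h$ is affine.

**Lemma 3.** *For $\nu$-almost every $\xi$, we have $\mu_\xi\in\mathcal P_N$.*

*Proof.* Fix compact sets $A_0,A_1\subset\Omega$, numbers $a_0,a_1>0$, and $\lambda$. Put $A=(1-\lambda)A_0+\lambda A_1$ and $a=M_\lambda(a_0,a_1)$. We claim that $\mu_\xi(A)\ge a$ for almost every $\xi$ such that $\mu_\xi(A_i)\ge a_i$ for $i=0,1$. By inner regularity it suffices to prove
$$\mu\big(A\cap\{\nabla h\in E\}\big)\ge a\,\nu(E) \tag{5}$$
for every compact set $E$ of such $\xi$ on which $h^*$ is bounded and which has $\nu(E)>0$.

Let $\rho_i=\int_E\mu_\xi(\,\cdot\mid A_i)\,\nu(d\xi)$. This measure is carried by $A_i$, it satisfies $a_i\rho_i\le\mu$, and its image under $\nabla h$ is $\nu|_E$.

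Given $\delta>0$, split $E$, up to a null set, into Borel sets $E_1,\dots,E_k$ with $\pi_j=\nu(E_j)>0$. Pick $\xi_j\in E_j$ and write $\ell_j=\ell_{\xi_j}$. We can arrange that $|\ell_\xi-\ell_j|\le\delta^2$ on $A_0\cup A_1$ whenever $\xi\in E_j$. For $b\in\mathbb R^k$, the polyhedra
$$C_j(b)=\{\ell_j-b_j\ge\ell_l-b_l\text{ for all }l\}$$
cover $\mathbb R^d$ and overlap in null sets. Consider
$$F_i(b)=\int\max_j(\ell_j-b_j)\,d\rho_i+\sum_j\pi_jb_j .$$
This function is unchanged when a constant is added to all the $b_j$, and it tends to infinity as $|b|\to\infty$ with $\min_jb_j=0$. So it has a minimizer $b^i$. Differentiation gives $\rho_i(C_j(b^i))=\pi_j$. Consequently
$$\sum_j\int_{C_j(b^i)}\ell_j\,d\rho_i=F_i(b^i)\ge\sum_j\int_{\{\nabla h\in E_j\}}\ell_j\,d\rho_i\ge\int h\,d\rho_i-\delta^2 .$$

Let $B_j^i=A_i\cap C_j(b^i)\cap\{h-\ell_j\le\delta\}$. Since $h\ge\ell_j$, Markov's inequality gives $\sum_j(\pi_j-\rho_i(B_j^i))\le\delta$. Hence the numbers $r_j=\min_i\rho_i(B_j^i)$ have sum at least $\nu(E)-2\delta$.

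By (3), the set $B_j=(1-\lambda)B_j^0+\lambda B_j^1$ has $\mu(B_j)\ge a\,r_j$. It lies in $C_j((1-\lambda)b^0+\lambda b^1)$, so the $B_j$ overlap in null sets. By convexity of $h$, they all lie in
$$D_\delta=\{x\in A:\ h(x)-\ell_\xi(x)\le\delta\text{ for some }\xi\in E\}.$$
Therefore $\mu(D_\delta)\ge a\,(\nu(E)-2\delta)$. Since $E$ is compact and $h^*$ is lower semicontinuous, $D_\delta$ decreases to $D_0$ as $\delta\downarrow0$. The set $D_0$ differs from $A\cap\{\nabla h\in E\}$ by a null set. This proves (5).

Apply the claim to rational $a_0,a_1,\lambda$ and to finite unions of closed dyadic cubes. Outside one null set of $\xi$, inequality (3) then holds for these sets and these $\lambda$. Approximation from outside extends it to all $\lambda$ and all compact subsets of $\Omega$. Since $\mu_\xi(\Omega)=1$, the lemma follows. ∎

A function is *polyhedral* if it is the maximum of finitely many affine functions. We call a pair $(X,S)$ *balanced* if $\mathbb E[S\psi(X)]\ge0$ for every polyhedral $\psi$. Taking $\psi=\pm1$ shows that in this case $\mathbb P(S=1)=1/2$.

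**Lemma 4.** *If $h$ and $S$ satisfy (4), then $(X,S)$ is balanced conditionally on $\nabla h(X)=\xi$, for $\nu$-almost every $\xi$.*

*Proof.* Let $\psi$ be polyhedral and let $\theta:\mathbb R^d\to[0,1]$ be continuous. For $\varepsilon>0$ the function
$$h_\varepsilon=\sup_\xi\big(\ell_\xi+\varepsilon\,\theta(\xi)\,\psi\big)$$
is convex, and $|h_\varepsilon-h|\le\varepsilon|\psi|$.

At a point $x$ where $h$ is differentiable, the supremum can be restricted to those $\xi$ with $\ell_\xi(x)\ge h(x)-2\varepsilon|\psi(x)|$. This set shrinks to $\{\nabla h(x)\}$ as $\varepsilon\downarrow0$. Hence $(h_\varepsilon-h)/\varepsilon\to\theta(\nabla h)\psi$ almost everywhere. By (4) and dominated convergence,
$$\mathbb E\big[S\,\theta(\nabla h(X))\,\psi(X)\big]\ge0 .$$
Since $\theta$ is arbitrary, $\mathbb E[S\psi(X)\mid\nabla h(X)]\ge0$ almost surely. One null set serves for all $\psi$ with rational coefficients, and the other $\psi$ follow by continuity. ∎

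## 4. The error of the convex estimator

For $0<u<1$, let $q_N(u)=N(1-u^{1/N})$ and $q_\infty(u)=-\log u$. These functions are strictly decreasing, so there is a unique $\beta_N\in(0,1/2)$ with
$$\int_{\beta_N}^{\beta_N+1/2}q_N=\frac12\int_0^1q_N . \tag{6}$$
For $N=d$ this is the equation in (2). For $N=\infty$ it reads $\beta\log\beta=(\beta+\frac12)\log(\beta+\frac12)$, and gives $\beta_\infty=0.1469\ldots$ Throughout this section,
$$\beta=\beta_N,\qquad \tau=\frac1{2\beta}>1 .$$

**Lemma 5.** *Let $Z$ be a nonconstant real random variable with law in $\mathcal P_N$, and let $z>0$. If $\mathbb E[Z;Z>z]\ge\mathbb E[\,|Z|;Z\le z]$, then $\mathbb P(Z>z)\ge\beta$.*

*Proof.* Let $q(u)$ be the value that $Z$ exceeds with probability $u$. By (3), the function $x\mapsto q_N(\mathbb P(Z>x))$ is convex and increasing inside the support of $Z$. Its inverse $\varphi$ is concave, and $q=\varphi\circ q_N$.

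Let $s=-1$ on $(\beta,\beta+\frac12)$ and $s=1$ on the rest of $(0,1)$. By (6), $\int s=\int s\,q_N=0$. Let $\ell$ be the affine function that agrees with $\varphi$ at $q_N(\beta)$ and at $q_N(\beta+\frac12)$. Concavity gives $s\cdot(\varphi-\ell)\circ q_N\le0$. Thus $\int sq\le0$, that is,
$$\int_\beta^{\beta+1/2}q\ge\frac12\int_0^1q . \tag{7}$$
Suppose that $b=\mathbb P(Z>z)<\beta$. Then (7) holds strictly with $b$ in place of $\beta$, and so
$$\int_0^bq<\int_b^{b+1/2}q-\int_{b+1/2}^1q\le\int_b^1|q| .$$
This contradicts the hypothesis. ∎

Since $q_N$ is a concave function of $q_\infty$, the argument for (7) also shows that $\beta_N\ge\beta_\infty>1/7$. By (6), $\beta_N\to\beta_\infty$ as $N\to\infty$.

The next lemma says that a balanced sign equals $1$ on a fixed proportion of the complement of any convex set.

**Lemma 6.** *Let $(X,S)$ be balanced, with $X$ of law $m\in\mathcal P_N$, and let $v$ be convex on $\Omega_m$. Then*
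$$m\{v>0\}\le(1+\tau)\,\mathbb P\big(S=1,\ v(X)>0\big).$$

*Proof.* We work in the affine hull of $\Omega_m$. By monotone approximation we may assume that $v=\max(a_1,\dots,a_k)$ with the $a_j$ affine. We may also assume that $0<m\{v>0\}<1$, since $\mathbb P(S=1)=\frac12$ and $\tau>1$.

Discard every $a_j$ with $m\{a_j>0\}=0$, and keep only one from each group of positive multiples. The remaining $a_j$ are nonconstant, and they are all negative on a common set of positive measure.

We now rescale the $a_j$ separately. Let $\Gamma$ be the continuous function with $\Gamma(0)=0$ and slopes $0,\,1,\,-1,\,1$ on the intervals $(-\infty,-1)$, $(-1,0)$, $(0,\tau)$, $(\tau,\infty)$, respectively. For $\alpha\in[0,\infty)^k$ put
$$J(\alpha)=\int\Gamma\big(\max_j\alpha_ja_j\big)\,dm .$$
The function $J$ is continuous and tends to infinity with $|\alpha|$, so it has a minimizer $\alpha$. Write $Z=\max_j\alpha_ja_j$. As $\Gamma$ is Lipschitz, directional derivatives of $J$ may be computed under the integral.

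All the $\alpha_j$ are positive. Suppose instead that $I=\{j:\alpha_j=0\}$ is nonempty. Then $m\{Z=0\}>0$. Replace $\alpha_j$ by $\varepsilon$ for all $j\in I$. Since $\Gamma(z)=-|z|$ near zero, the right derivative of $J$ at $\varepsilon=0$ is
$$-\int_{\{Z=0\}}\big|\max_{j\in I}a_j\big|\,dm<0,$$
a contradiction. In particular, $\{Z>0\}=\{v>0\}$.

The convex sets $C_j=\{Z=\alpha_ja_j>-1\}$ partition $\{Z>-1\}$ up to null sets. Stationarity in $\alpha_j$ gives
$$0=\int_{C_j}Z\,\Gamma'(Z)\,dm=\int_{C_j\cap\{Z>\tau\}}Z\,dm-\int_{C_j\cap\{Z\le\tau\}}|Z|\,dm .$$
On $C_j$ the function $Z$ is affine and nonconstant. If $m(C_j)>0$, its conditional law therefore belongs to $\mathcal P_N$, and Lemma 5 gives $m(C_j\cap\{Z>\tau\})\ge\beta\,m(C_j)$. Summing over $j$,
$$\int Z\,\Gamma'(Z)\,dm=0,\qquad m\{Z>-1\}\le2\tau\,m\{Z>\tau\}. \tag{8}$$

Finally we use the polyhedral function $\psi=(1+Z)_+$. On $\{-1<Z\le0\}$ we have $S\psi\le1+Z$. On $\{Z>0\}$ we have
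$$S\psi=-\psi+2\psi\,\mathbf 1_{\{S=1\}}\le-(1+Z)+2(Z-\tau)_++2(1+\tau)\mathbf 1_{\{S=1\}} .$$
Taking expectations,
$$0\le\mathbb E[S\psi(X)]\le\int Z\,\Gamma'(Z)\,dm+m\{Z>-1\}-2\tau\,m\{Z>\tau\}-2m\{Z>0\}+2(1+\tau)\,\mathbb P(S=1,\,Z(X)>0).$$
By (8), the first three terms on the right have a nonpositive sum. The result follows. ∎

We can now prove the main result. Norms of functions of $x$ are taken with respect to $\mu$.

**Theorem 7.** *Assume H-1. Let $h$ be a convex fit of $(X,Y)$, let $f\in\mathscr C$ be arbitrary, and put $e=Y-f(X)$. Then:*

**(a)** $\displaystyle\mu\{h<f\}\le\Big(1+\frac1{2\beta_N}\Big)\,\mathbb P(e<0)$.

**(b)** $\displaystyle\mu\{h\ne f\}\le\frac1{\beta_N}\,\mathbb P(e\ne0)$.

**(c)** *If $N<\infty$, then for all $t\ge0$ and $0<\varepsilon<1$,*
$$\mu\Big\{|h-f|>\frac{4Nt}{\varepsilon}\Big\}\le\frac{\mathbb P(|e|>t)}{(1-\varepsilon)\beta_N}.$$

**(d)** *For $0<p<\infty$,*
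$$\|h-f\|_p\le9\cdot19^{1/p}\,\min\{\max(p,1),N\}\,(\mathbb E|e|^p)^{1/p}.$$

*Proof.* Take $S$ from Lemma 1. It suffices to prove the inequalities conditionally on $\nabla h(X)=\xi$ and then integrate, using $p$-th powers in (d). By Lemmas 3 and 4, we may therefore assume that $X$ has law $m\in\mathcal P_N$, that $(X,S)$ is balanced, and that $h$ is affine on $\Omega_m$. Here $\Omega_m\subset\Omega$, because $m(\Omega)=1$. The error $u=h-f$ is then concave on $\Omega_m$.

Fix $t\ge0$ and put
$$\eta=\mathbb P(|e|>t),\qquad a=\mathbb P(S=-1,\ u(X)>t),\qquad b=\mathbb P(S=1,\ u(X)<-t).$$
Since $S\,(u(X)-e)\ge0$, we have $a\le\mathbb P(e>t)$ and $b\le\mathbb P(e<-t)$. Lemma 6, applied to $v=-u-t$, gives
$$m\{u<-t\}\le(1+\tau)\,b\le(1+\tau)\,\mathbb P(e<-t)\le\eta/\beta. \tag{9}$$
With $t=0$ this proves (a).

Next, $\frac12=\mathbb P(S=1)\ge m\{u>t\}-a+b$. Together with the first inequality in (9), this yields
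$$m\{|u|\le t\}\ge\frac12-a-\tau b\ge\frac12\Big(1-\frac\eta\beta\Big). \tag{10}$$

For (b), take $t=0$. If $\eta\ge\beta$ there is nothing to prove. Otherwise, by (10), $u$ vanishes on a set of positive measure. A concave function with this property is nonpositive, for otherwise its zeros would lie on the boundary of the convex set $\{u>0\}$. So (b) follows from (9), and it implies (c) for $t=0$.

Now let $t>0$, and suppose that $\eta\le(1-\varepsilon)\beta$, since otherwise (c) is trivial. Put $G=m\{u\ge-t\}$. By (10), $G>0$ and
$$m\{u>t\}\le G-\varepsilon/2\le(1-\varepsilon/2)\,G.$$
Let $s>t$ satisfy $m\{u>s\}>0$, and put $\lambda=2t/(s+t)$. By concavity, $(1-\lambda)\{u\ge-t\}+\lambda\{u>s\}\subset\{u>t\}$. Thus (3) gives
$$M_\lambda\big(G,\,m\{u>s\}\big)\le(1-\varepsilon/2)\,G. \tag{11}$$
If $N<\infty$, the left side is at least $(1-N\lambda)G$. So $N\lambda\ge\varepsilon/2$, and $s<4Nt/\varepsilon$. Hence $u\le4Nt/\varepsilon$, and (c) follows from (9).

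For every $N$, the left side of (11) is at least $G\,m\{u>s\}^\lambda$. Therefore
$$m\{u>s\}\le\exp\big(-\varepsilon s/(4t)\big)\qquad\text{for }s>t. \tag{12}$$
To prove (d), take $t=(14\,\mathbb E|e|^p)^{1/p}$. We may assume that $t$ is finite, and by (b) that it is positive. Markov's inequality gives $\eta\le1/14<\beta/2$, so we may use $\varepsilon=1/2$.

Then $u_+\le8Nt$. By (12), $u_+$ is also stochastically smaller than $t(1+8V)$, where $V$ is standard exponential. Hence
$$\int u_+^p\,dm\le14\,\big(9\min\{\max(p,1),N\}\big)^p\,\mathbb E|e|^p .$$
Integrating (9) over all thresholds gives $\int u_-^p\,dm\le(1+\tau)\mathbb E|e|^p\le5\,\mathbb E|e|^p$. Adding the two bounds proves (d). ∎

*Remark.* Parts (a), (b) and (d) hold for every log-concave $\mu$ with constants independent of the dimension. In particular, $\mathbb P(h(X)\ne Y)\le7.81\inf_{f\in\mathscr C}\mathbb P(f(X)\ne Y)$. Thus a convex minimization finds, within an absolute factor, the smallest mass of responses that must be changed to obtain convexity.

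Taking $N=d$ and $\varepsilon=1/2$ in (c), and integrating over level sets, we obtain:

**Corollary 8.** *Let $f$ be convex and let $f_n^c$ be given by Procedure 2. Then (1) and (2) hold with $h=f_n^c$. Moreover $\|f_n^c-f\|_\infty\le8d\,\|f_n-f\|_\infty$, and for every nondecreasing $\Phi:[0,\infty)\to[0,\infty)$,*
$$\int\Phi\Big(\frac{|f_n^c-f|}{8d}\Big)\,d\mu\le14\int\Phi\big(|f_n-f|\big)\,d\mu .$$

These bounds hold for every realization of the data, and they need no regularity of $f$ beyond convexity. Any rate for $\|f_n-f\|_p$, whether in probability, almost sure, complete or in mean, therefore passes to $f_n^c$. This is true simultaneously for all $0<p\le\infty$. Bounds that $f_n$ satisfies only outside an unknown small set pass to $f_n^c$ as well.

## 5. Fitting the observations directly

We now omit Step 1. Given $x_1,\dots,x_n\in Q$ and real numbers $y_1,\dots,y_n$, let $h_n$ be any polyhedral function minimizing $\sum_i|h(x_i)-y_i|$. This is the convex least absolute deviations estimator. It is computed by a linear program in the values and subgradients at the $x_i$.

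Let $\mu$ be uniform on $Q$. We assume nothing about the responses, and only the following about the design:

**H-2.** $Q$ can be divided into $n$ cells of equal volume such that all points of the $i$-th cell are within distance $w_n\le1$ of $x_i$.

One can take $w_n\to0$ for regular grids and, almost surely, for independent uniform points (see García Trillos and Slepčev, 2015).

**Theorem 9.** *Assume H-2 and put $\delta=w_n^{1/10}$. Let $f$ be convex and $L$-Lipschitz on $Q$, with $L>0$. Let $t\ge0$, and let $\eta$ be the fraction of indices with $|y_i-f(x_i)|>t$. Then, for $0<\varepsilon<1$,*
$$\mu\Big\{|h_n-f|>\frac{4d}\varepsilon\big(t+C\delta(L+t)\big)\Big\}\le\frac{\eta+C\delta/\varepsilon}{(1-\varepsilon)\beta_d},$$
*where $C$ depends only on $Q$.*

*Proof.* The bad responses may be arbitrarily large, and so may the slopes of $h=h_n$. We first cut off the large slopes. We then compare the result with an exact convex fit, by a penalization in the spirit of Ekeland's variational principle. The constant $C$ may change from line to line.

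Let $D$ be the diameter of $Q$. Subtracting a constant from $f$, $h$ and the $y_i$, we may assume that $|f|\le LD$. Put $B=L(1+D)+t$. The statement is homogeneous, so we rescale to have $\max(B,|\min_Qh|)=1$. Then $h\ge-1$ on $Q$, $|f|+t\le1$, and $L\le1$.

*Step 1: cutting off the slopes.* Let
$$\phi(x)=\min_{z\in Q}\big(h(z)+|x-z|/\delta\big).$$
This function is convex, and on $Q$ it is the largest $(1/\delta)$-Lipschitz minorant of $h$. Its values on $Q$ lie in $[-1,\,1+D/\delta]$.

Let $A$ be the set of points of $Q$ at which $h$ has a subgradient of norm greater than $1/\delta$. Outside $A$ we have $\phi=h$. Put $H=13d/\varepsilon$, $K=\{x\in Q:h(x)\le H\}$, and $A_0=A\cap\{\phi\le H\}$.

By the definition of $\phi$, each point of $A_0$ is within $(H+1)\delta$ of $K$. Moving that distance along a large subgradient leads to a point outside $K$. So $A_0$ lies within $(H+1)\delta$ of $\partial K$. Since $K\subset Q$ is convex, the $\rho$-neighborhood of $\partial K$ has $\mu$-measure at most $C\rho$. By H-2 and $w_n\le\delta$,
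$$\mu(A_0)+\frac1n\#\{i:x_i\in A_0\}\le C\delta/\varepsilon. \tag{13}$$

*Step 2: responses fitted by $\phi$.* Let $I$ be uniform on $\{1,\dots,n\}$. As in Lemma 1, there is a sign $S_0$ such that $(x_I,S_0)$ is balanced, $S_0(h(x_I)-y_I)\ge0$, and $\mathbb E[S_0h(x_I)]=0$.

We use the theorem of Strassen (1965): if one law with bounded support gives every convex function an integral no larger than another such law does, then they are the laws of two successive terms of a martingale. It provides indices $I_-$ and $I_+$, distributed as $I$ given $S_0=-1$ and given $S_0=1$, with $\mathbb E[x_{I_+}\mid I_-]=x_{I_-}$. We may take $I=I_{S_0}$, with $S_0$ independent of this pair.

Choose a subgradient $\xi_i$ of $h$ at each $x_i$. The nonnegative variable
$$h(x_{I_+})-h(x_{I_-})-\xi_{I_-}\cdot(x_{I_+}-x_{I_-})$$
has mean zero. So $\xi_{I_-}$ is almost surely a subgradient at both points.

Let $F=\{|\xi_{I_-}|>1/\delta\}$. On $F$ both points belong to $A$. On $F^c$, the functions $\phi$ and $h$ agree at both points with the supporting affine function of slope $\xi_{I_-}$.

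Define $S$ and $Y$ as follows.

- On $F^c$, let $S=S_0$ and $Y=y_I$.
- On $F$, let $S$ be a new independent fair sign. Put $Y=f(x_I)$ if $S=1$ and $x_I\notin A_0$, and put $Y=\phi(x_I)$ otherwise.

Then truncate $Y$ to $[-1,\,1+D/\delta]$, an interval containing the values of $f$ and $\phi$. By the conditional Jensen inequality, $(x_I,S)$ is balanced. By construction,
$$S\,(\phi(x_I)-Y)\ge0,\qquad \mathbb E[S\phi(x_I)]=0. \tag{14}$$

On $F\cap\{S_0=-1\}\cap\{x_I\notin A_0\}$ we have $y_I\ge h(x_I)>H>f(x_I)+t$. Hence
$$\mathbb P(F,\ |y_I-f(x_I)|>t)\ge\tfrac12\mathbb P(F)-\mathbb P(x_I\in A_0).$$
On the other hand,
$$\mathbb P(F,\ |Y-f(x_I)|>t)\le\tfrac12\mathbb P(F)+\mathbb P(x_I\in A_0).$$
With (13), these give
$$\mathbb P(|Y-f(x_I)|>t)\le\eta+C\delta/\varepsilon. \tag{15}$$

*Step 3: comparison with an exact fit.* Given the preceding variables, draw $X$ uniformly from the $I$-th cell. Independently, let $\widetilde Y$ be $Y$ with probability $1-\delta$ and $\phi(X)$ with probability $\delta$. Let $g$ be a convex fit of $(X,\widetilde Y)$. Theorem 7(c), applied with the zero function, gives $|g|\le C/\delta$.

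Put $\psi(x)=\inf_{z\in\Omega}(g(z)+\delta^{-6}|x-z|)$. This convex function is $\delta^{-6}$-Lipschitz. It differs from $g$ only within distance $C\delta^5$ of $\partial Q$, and there by at most $C/\delta$. Since $(x_I,S)$ is balanced and $|X-x_I|\le\delta^{10}$, we have $\mathbb E[S\psi(X)]\ge-\delta^4$. Therefore
$$\mathbb E|g(X)-Y|\ge\mathbb E[Sg(X)]-\mathbb E[SY]\ge-C\delta^4-\mathbb E[SY].$$
By (14), $\mathbb E|\phi(X)-Y|\le\delta^9-\mathbb E[SY]$.

The function $g$ fits $\widetilde Y$ at least as well as $\phi$ does. It follows that $\delta\|g-\phi\|_1\le C\delta^4$, and so $\mu\{|g-\phi|>\delta^2\}\le C\delta$.

By (15), $\mathbb P(|\widetilde Y-f(X)|>t+\delta^2)\le\eta+C\delta/\varepsilon$. Apply Theorem 7(c) to $g$, and put $s=(4d/\varepsilon)(t+2\delta^2)$. We obtain
$$\mu\{|\phi-f|>s\}\le\frac{\eta+C\delta/\varepsilon}{(1-\varepsilon)\beta_d}. \tag{16}$$
Outside $A_0$, either $h=\phi$ or $\phi>H\ge f+s$. By (13), inequality (16) thus holds with $h$ in place of $\phi$.

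*Step 4: the normalization.* If $B\ge\delta$, then $\delta^2\le\delta B\le C\delta(L+t)$, and the theorem follows.

Suppose that $B<\delta$. Then $\min_Qh=\pm1$, and $\{|h-f|\le s\}\subset\{|h|\le r\}$ with $r=H\delta$. We claim that $\mu\{|h|\le r\}\le2dr$. This is clear if $r\ge1$ or if $\min_Qh=1$. Otherwise, a homothety centered at a minimizer of $h$, with any positive ratio below $(1-r)/(1+r)$, maps $Q\cap\{h\le r\}$ into $Q\cap\{h<-r\}$. So
$$\mu\{|h|\le r\}\le1-\Big(\frac{1-r}{1+r}\Big)^d\le2dr.$$
Thus $\mu\{|h-f|>s\}\ge1-C\delta/\varepsilon$. By (16) for $h$, the right side in the theorem is at least $1$ once $C$ is enlarged, and the theorem holds in this case too. ∎

Letting $n\to\infty$, with the law of large numbers, gives:

**Corollary 10.** *Assume H-2 with $w_n\to0$, and let $f$ be convex and Lipschitz. Let $y_i=f(x_i)+e_i$ with independent, identically distributed errors, and let an adversary who sees all the data replace at most $\eta n$ responses. Then, almost surely,*
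$$\lim_{s\to\infty}\ \limsup_{n\to\infty}\ \mu\{|h_n-f|>s\}\le\eta/\beta_d .$$
*If the errors $e_i$ vanish, then $\limsup_n\mu\{|h_n-f|>s\}\le\eta/\beta_d$ for every $s>0$.*

In particular, corrupting less than $14.69\%$ of the responses cannot make the estimator break down on all of $Q$, in any dimension.

*Remark.* We have not optimized the exponent $1/10$. Theorem 9 controls gross errors and does not measure how $h_n$ averages out ordinary noise. For rates under noise one can use Procedure 2 with a robust smoother, such as local medians, and apply Corollary 8.

## 6. Examples

### 6.1 A ball of outliers

We show that equality can hold in Theorem 7(a) and (b) on every convex body $Q$, with $\mu$ uniform and $N=d$. After a change of origin and scale, the closed unit ball $U$ lies in the interior of $Q$.

Let $r_1=\beta_d^{1/d}$ and $r_2=(\beta_d+\frac12)^{1/d}$. Take $f(x)=|x|^2$, and let $g$ equal $-1$ on $\{|x|<r_1\}$ and $f$ elsewhere. Define
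$$h(x)=\begin{cases}(1+r_2)|x|-r_2,&|x|\le1,\\ |x|^2,&|x|>1.\end{cases}$$
This function is convex, and $h-f=(|x|-r_2)(1-|x|)$ on $U$.

Let $S=-1$ when $r_1<|X|<r_2$, let $S=1$ on the rest of $U$, and let $S$ be an independent fair sign outside $U$. Then $S\,(h-g)(X)\ge0$ almost surely.

On each radius of $U$, with the weight $r^{d-1}$, equation (6) says that $S$ is orthogonal to $1$ and to $r$. Thus $\mathbb E[Sh(X)]=0$. Given a convex $\psi$, subtract on each radius the affine function that agrees with it at $r_1$ and $r_2$. The remainder has the sign of $S$. So $\mathbb E[S\psi(X)]\ge0$, with equality only if $\psi$ is affine on almost every radius.

By Lemma 1, $h$ is a convex fit of $(X,g(X))$. It is the only one. Indeed, any convex fit is affine on the radii, and the sign condition forces it to equal $f$ outside $U$ and on the sphere $|x|=r_2$. Finally,
$$\mu\{g\ne f\}=\mu\{g<f\}=\beta_d\,\mu(U),\qquad \mu\{h\ne f\}=\mu(U),\qquad \mu\{h<f\}=\big(\beta_d+\tfrac12\big)\mu(U),$$
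which gives equality in (a) and (b). The best constants in (2), rounded, are as follows.

| $d$ | 1 | 2 | 3 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| $\beta_d$ | 0.2500 | 0.2065 | 0.1888 | 0.1605 | 0.1469 |
| $1/\beta_d$ | 4.00 | 4.84 | 5.30 | 6.23 | 6.81 |

The constant in the last assertion of Corollary 10 is also sharp. With $y_i=g(x_i)$, the averages of $|h_n(x_i)|$ are bounded, so the $h_n$ are eventually locally bounded in the interior of $Q$. By convergence of Riemann sums, every locally uniform limit is a convex fit of $(X,g(X))$. Hence $h_n\to h$.

### 6.2 A corner

The last example shows that no method that corrects errors can improve the order of the constants in Theorem 7(c), or in Theorem 7(d) for $p\ge1$.

**Theorem 11.** *Let $\mu$ be uniform on a convex body $Q\subset\mathbb R^d$, let $1\le p\le\infty$, and let $A\ge1$. Suppose that a map $T$ from Lipschitz functions to $\mathscr C$ satisfies*
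$$\mu\{Tg\ne f\}\le A\,\mu\{g\ne f\}\qquad\text{and}\qquad\|Tg-f\|_p\le B\,\|g-f\|_p$$
*for all $g$ and all polyhedral $f$. Then $B\ge\min(p,d)/(4\log 2A)$.*

*Proof.* Take a $d$-dimensional simplex $\Sigma\subset Q$, and let $m$ be the uniform law on it. Let $W$ be one of its barycentric coordinates, so that $m\{W>r\}=(1-r)_+^d$ for $r\ge0$. Let $-\sigma$ be the minimum of all the barycentric coordinates. Then $\sigma$ is polyhedral, nonpositive on $\Sigma$, and positive outside. With $a=(\log2A)/d$ and $k$ large, put
$$g=\max\{\min(W,a),k\sigma\},\qquad f_0=\max(0,k\sigma),\qquad f_1=\max(W,k\sigma).$$
Outside $\Sigma$ these three functions agree, except on a set whose measure tends to zero as $k\to\infty$. Also $|g-f_0|\le a$ everywhere.

Since $m\{W>a\}\le1/(2A)$, for large $k$ we have $A\,\mu\{g\ne f_1\}<\mu(\Sigma)$. So $Tg=W$ on a set of positive measure, and convexity forces $Tg\ge W$ everywhere. Comparing with $f_0$ and letting $k\to\infty$ gives $\|W\|_{L^p(m)}\le Ba$.

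Take $r=\min(p,d)/(2d)\le\frac12$. Then $m\{W>r\}\ge4^{-rd}=2^{-\min(p,d)}$, so $\|W\|_{L^p(m)}\ge r/2$. The result follows. ∎
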